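# Error-correcting kernels for barrier operators in constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of an elliptic barrier operator are inequalities, whereas the convergence theory of Hessian barrier operators rests on an exact identity. We ask by what angle the descent direction may deviate from the Riemannian gradient of a kernel before the dynamics stops minimizing convex functions. On a polyhedron with a vertex, in dimension at least two, this angle is zero for the Lotka-Volterra kernel and for every other power kernel except the logarithmic barrier, for which we compute it exactly. Our main result goes in the opposite direction. On any open convex set, every $C^3$ Legendre kernel $h$ with positive definite Hessian can be approximated in the fine $C^1$ topology by a kernel that corrects all deviations of uniformly acute angle, measured in the new metric. Every bounded trajectory along which the gradient stays away from zero then interpolates the Bregman proximal method of $h$ with summable errors. Consequently, bounded trajectories minimize every smooth convex objective. They converge when $h$ is a Bregman function and the gradient does not vanish on the solution set.

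**Key words:** Elliptic barrier operators, gradient-like systems, Hessian Riemannian metrics, Legendre functions, relative errors, jamming, Bregman proximal method, constrained convex minimization.

## 1 Introduction

We consider the problem
$$(\mathcal P)\qquad \inf\{f(x): x\in\overline C\},$$
where $C\subset\mathbb R^n$ is nonempty, open and convex, and $f$ is smooth. Bolte and Teboulle [3] associated with $(\mathcal P)$ the interior descent systems
$$(A\text{-}DM)\qquad \dot x(t)+A_{x(t)}\nabla f(x(t))=0,\qquad x(0)\in C,$$
where $A$ is an *elliptic barrier operator*. A central example is $A_xv=\nabla^2h(x)^{-1}v$, for a suitable convex kernel $h$. In that case the system reads
$$\frac{d}{dt}\nabla h(x(t))+\nabla f(x(t))=0. \tag{1.1}$$
This is a continuous model of the Bregman proximal method. The Bregman distances $D_h(a,\cdot)$ serve as its Lyapunov functionals when $f$ is convex.

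The axioms of [3] admit many operators that only roughly follow the direction $\nabla^2h(x)^{-1}v$. For them (1.1) is lost, and a trajectory may converge to a non-optimal boundary point. This is the jamming phenomenon known from feasible direction methods, see Wolfe [18]. We therefore ask:

*By what angle may a barrier operator deviate from the Riemannian gradient of $h$ and still minimize every convex function? Can $h$ be chosen so that every acute angle is allowed?*

We call the supremum of the admissible angles the *tolerance* $\Theta(h)\in[0,\pi/2]$.

To our knowledge this quantity has not been studied. Alvarez-Bolte-Brahic [1] proved convergence of the values for general Legendre kernels and convex $f$. They also showed that the fields $x-a$ are Riemannian gradients only for Hessian metrics, so their argument does not survive a general perturbation. The recent results of De Marchi-Malitsky-Taylor [7] on logarithmic barriers and of Chen-Fan-So [5] on nonconvex objectives also concern, in continuous time, the exact equation.

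In discrete time, Eckstein [8] assumes that the errors are summable. Solodov-Svaiter [16] allow relative errors, but repair them by an additional exact step. De Klerk-Glineur-Taylor [6] treat relative errors in gradient and Newton directions when the minimizer is interior. For affine scaling, the effect of the step size is studied in [14, 17], and examples of jamming are given in [11, 12].

We outline our results.

(a) *Error-correcting kernels* (Sections 3 and 5). For any kernel $h$ in the sense of Section 2, we construct a kernel $\tilde h$ that is as close to $h$ as desired, together with its gradient. Let $A$ be any elliptic barrier operator, linear or not, making a uniformly acute angle with the Riemannian gradient of $\tilde h$. Then every bounded trajectory along which $\nabla f$ stays away from zero passes through points $x^i$ such that
$$\nabla h(x^{i+1})-\nabla h(x^i)+\lambda_i\nabla f(x^{i+1})=e^i,\qquad \lambda_i\ge0,\qquad \sum_i|e^i|<\infty. \tag{1.2}$$
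Thus the summability assumed in [8] is produced by the geometry, although the relative error may be 99% at every instant. One kernel $\tilde h$ serves for all operators, angles and objectives.

It follows that $\Theta(\tilde h)=\pi/2$. If $h$ is a Bregman function, $f$ is convex and $\nabla f\neq0$ on the solution set, then bounded trajectories converge to a minimizer.

(b) *The usual kernels* (Section 4.1). In dimension $n\ge2$, all kernels of [3, Example 4.1] have tolerance zero. Among the power kernels of a polyhedron with a vertex, only the logarithmic barrier has positive tolerance. Its value is $\arcsin(1/\sqrt m)$, where $m$ is the largest number of facets through a vertex.

(c) *Fragile kernels* (Section 4.2). If $n\ge2$ and $C\ne\mathbb R^n$, kernels of tolerance zero are dense as well.

Both (a) and (c) are obtained by adding thin convex ridges, to the conjugate $h^*$ in (a) and to $h$ in (c). Superposing perturbations that are small in one norm and large in the next is an idea familiar from convex integration [9]. No result of that theory is used.

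NOTATIONS. The Euclidean product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\preceq$ is the usual order on symmetric matrices. The boundary of $C$ is $\operatorname{bd}C$, and $N_{\overline C}(x)$ is the normal cone. We set $S=\arg\min_{\overline C}f$ and
$$d(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus C)\},\qquad D_h(a,x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle .$$

## 2 Aligned operators and the tolerance of a kernel

### 2.1 Definitions and first properties

**Definition 2.1** ([3]) *A map $A:C\times\mathbb R^n\to\mathbb R^n$ is an elliptic barrier operator if:*

- *(r1) it is Lipschitz continuous on compact subsets of $C\times\mathbb R^n$;*
- *(r2) for some $\alpha>0$, $\langle A_xv,v\rangle\ge\alpha|A_xv|^2$ for all $(x,v)$;*
- *(r3) $A_xv\neq0$ whenever $v\ne0$;*
- *(v) for all $b\in\operatorname{bd}C$, $\nu\in N_{\overline C}(b)$ and $M>0$, there is $K>0$ such that $\langle -A_xv,\nu\rangle\le K\langle b-x,\nu\rangle$ for $|v|\le M$ and all $x\in C$ near $b$.*

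Throughout, $f:\mathbb R^n\to\mathbb R$ is $C^1$ and bounded below on $\overline C$, and $\nabla f$ is Lipschitz continuous on bounded sets. By [3, Theorem 2.1], $(A\text{-}DM)$ then has a unique $C^1$ solution on $[0,+\infty)$. This solution stays in $C$, and $f(x(t))$ is nonincreasing.

A *kernel* on $C$ is a function $h\in C^3(C)$ with positive definite Hessian such that $|\nabla h(x)|\to+\infty$ when $x$ tends to a point of $\operatorname{bd}C$. Its closure is a Legendre function. By [15, Theorem 26.5], $\nabla h$ is therefore a diffeomorphism from $C$ onto the open convex set $Y=\operatorname{int}\operatorname{dom}h^*$, with inverse $\nabla h^*$. When the kernel is clear from the context, we write
$$\langle u,u'\rangle_x=\langle\nabla^2h(x)u,u'\rangle,\qquad |u|_x=\langle u,u\rangle_x^{1/2},\qquad |v|_x^*=\langle\nabla^2h(x)^{-1}v,v\rangle^{1/2}.$$

**Definition 2.2** *Let $h$ be a kernel, $A$ an elliptic barrier operator and $\theta\in[0,\pi/2)$.*

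*(i) $A$ is $\theta$-aligned with $h$ if*
$$\langle A_xv,v\rangle\ge\cos\theta\,|A_xv|_x\,|v|_x^*\qquad\forall(x,v)\in C\times\mathbb R^n. \tag{2.1}$$

*(ii) $A$ is minimizing if $f(x(t))\to\inf_{\overline C}f$ for every convex $f$ and every bounded trajectory of $(A\text{-}DM)$.*

*(iii) The tolerance $\Theta(h)$ is the supremum of those $\theta$ for which all elliptic barrier operators $\theta$-aligned with $h$ are minimizing, with $\sup\emptyset=0$.*

**Remark 2.1** (a) Inequality (2.1) says that the angle between $A_xv$ and $\nabla^2h(x)^{-1}v$, measured with $\langle\cdot,\cdot\rangle_x$, is at most $\theta$. It is unaffected by positive scalar factors. It follows from the relative error bound
$$|A_xv-\nabla^2h(x)^{-1}v|_x\le\sin\theta\,|v|_x^*. \tag{2.2}$$
In particular, the inverse of any metric uniformly equivalent to $\nabla^2h$ satisfies (2.1) for some $\theta<\pi/2$.

(b) If $f$ is convex and $S$ is nonempty and bounded, then the sublevel sets of $f$ in $\overline C$ are bounded, and so are all trajectories.

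The next lemma shows that aligned operators exist for every kernel.

**Lemma 2.1** *Let $x\mapsto B_x$ be a locally Lipschitz field of symmetric positive definite matrices on $C$. Then $A_x=d(x)B_x/\operatorname{tr}B_x$ is an elliptic barrier operator.*

**Proof.** Properties (r1) and (r3) are clear. Since $A_x\preceq d(x)I\preceq I$, (r2) holds with $\alpha=1$. For $\nu\in N_{\overline C}(b)$ we have $d(x)|\nu|\le\langle b-x,\nu\rangle$. Hence $\langle-A_xv,\nu\rangle\le|v|\langle b-x,\nu\rangle$, which gives (v). $\square$

**Lemma 2.2** *(i) If $x^*\in C$ is a cluster point of a trajectory of $(A\text{-}DM)$, then $\nabla f(x^*)=0$.*

*(ii) If $h$ is a kernel and $a\in C$, then $D_h(a,x)\to+\infty$ when $x$ tends to a point of $\operatorname{bd}C$.*

**Proof.** (i) Suppose $\nabla f(x^*)\ne0$. By (r1)-(r3), there is a ball around $x^*$ in which $|\dot x|$ is bounded and $\frac d{dt}f(x(t))$ is below a negative constant. Each visit to the concentric ball of half the radius is then followed by a fixed decrease of $f$. This contradicts the lower bound on $f$.

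(ii) Let $B\subset C$ be a closed ball of center $a$ and radius $\rho>0$. For $z\in B$, convexity gives $D_h(a,x)\ge h(a)-h(z)+\langle\nabla h(x),z-a\rangle$. Thus $D_h(a,x)\ge\rho|\nabla h(x)|+h(a)-\max_Bh$. $\square$

### 2.2 A criterion for jamming

**Proposition 2.1** *Let $h$ be a kernel, $b\in\operatorname{bd}C$, $c\notin-N_{\overline C}(b)$ and $\theta\in(0,\pi/2)$. Let $\xi\in\mathbb R^n$. Assume that for all small $t>0$ the point $x=b+t\xi$ lies in $C$, and that the angle between $\xi$ and $\nabla^2h(x)^{-1}c$ for $\langle\cdot,\cdot\rangle_x$ is less than $\theta$.*

*Then there are a symmetric linear elliptic barrier operator, $\theta$-aligned with $h$, and a coercive convex $f$, linear near $b$, for which a trajectory converges to $b\notin S$. In particular $\Theta(h)\le\theta$.*

**Proof.** Write $G=\nabla^2h(x)$ and $w=G^{-1}c$. Let $U\subset C$ be the open set on which the angle between $\xi$ and $w$ is less than $\theta$. For some $t_0\in(0,1/|\xi|]$, it contains $\Gamma=\{b+t\xi:0<t\le t_0\}$, which is closed in $C$. Choose a smooth $\zeta:C\to[0,1]$ equal to $1$ on $\Gamma$ and to $0$ outside $U$. Set
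$$e=\zeta\Big(\frac{\langle c,\xi\rangle}{|\xi|_x^2}\,\xi-w\Big),\qquad B_x=G^{-1}+\frac{ew^T+we^T-\langle e,c\rangle G^{-1}}{\langle w,c\rangle}.$$
Then $|e|_x\le\sin\theta\,|w|_x$ and $B_xc=w+e$. With $\hat e=G^{1/2}e$ and $\hat w=G^{1/2}w$, we have
$$G^{1/2}B_xG^{1/2}-I=|\hat w|^{-2}\big(\hat e\hat w^T+\hat w\hat e^T-\langle\hat e,\hat w\rangle I\big).$$
This matrix has norm at most $|\hat e|/|\hat w|\le\sin\theta$. So $B_x$ is positive definite and satisfies (2.2). Lemma 2.1 turns it into a $\theta$-aligned elliptic barrier operator $A$.

Let $f(x)=\langle c,x\rangle+\max\{0,|x-b|^2-1\}^2$. On $\Gamma$, the vector $A_x\nabla f(x)$ is a positive multiple of $\xi$. The trajectory starting at $b+t_0\xi$ therefore follows $\Gamma$ and converges to $b$. Finally $b\notin S$, because $\nabla f(b)=c\notin-N_{\overline C}(b)$. $\square$

## 3 A general construction of error-correcting kernels

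In this section $f$ need not be convex.

**Theorem 3.1** *Let $h$ be a kernel on $C$ and let $\eta:C\to(0,1]$ be continuous. There is a kernel $\tilde h$ on $C$ with*
$$|\tilde h-h|+|\nabla\tilde h-\nabla h|\le\eta \tag{3.1}$$
*and with the following property.*

*Let $A$ be an elliptic barrier operator that is $\theta$-aligned with $\tilde h$ for some $\theta<\pi/2$. Let $x(\cdot)$ be a bounded trajectory of $(A\text{-}DM)$ such that $\liminf_{t\to+\infty}|\nabla f(x(t))|>0$. Then there are times $t_i\uparrow+\infty$ and numbers $\lambda_i\ge0$ such that $x^i=x(t_i)$ satisfies (1.2), and*
$$\operatorname{diam}x([t_i,t_{i+1}])\to0. \tag{3.2}$$

We first explain the idea. In the dual variable $y$, the exact dynamics is $\dot y=-\nabla f$. Add to $h^*$ a sharp convex ridge along a hyperplane $\langle w,y\rangle=R$. When $y$ crosses the ridge in the direction $w$, the primal point is displaced along $w$.

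If the exact dynamics would cross the other way, this displacement increases $f$. The trajectory could compensate by sliding along the ridge. But the metric is so anisotropic there that sliding is almost orthogonal to the gradient, which (2.1) forbids. So the ridge acts as a one-way wall. Sufficiently many such walls leave only the direction $-\nabla f$ open. Their sizes must be ordered so that each wall remains effective where it meets the others.

### 3.1 Ridges and the modified kernel

Fix a convex $\chi\in C^\infty(\mathbb R)$ with bounded derivative, such that $\chi(0)=0$ and $\chi''=1$ on $[0,1]$.

**Lemma 3.1** *Let $\zeta\ge0$ be smooth with compact support, let $\ell(y)=\langle w,y\rangle-R$, and let $M>0$. For $\tau>0$, define the ridge $u=M\tau^2\zeta\,\chi(\ell/\tau)$. As $\tau\to0$, the functions*
$$u,\qquad\nabla u,\qquad\nabla^2u-M\zeta\,\chi''(\ell/\tau)\,ww^T$$
*tend to zero uniformly.*

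**Proof.** Apply the product rule, together with $|\tau^2\chi(\ell/\tau)|\le\tau|\ell|\sup|\chi'|$ and $|\tau\chi'(\ell/\tau)|\le\tau\sup|\chi'|$. $\square$

Let $\psi$ be the restriction of $h^*$ to $Y$. It is $C^3$, with positive definite Hessian. We construct $\tilde h$ in four steps.

*Step 1: the walls.* Cover $Y$ by closed balls $B_j$, $j\ge1$, whose concentric triples $3B_j$ lie in $Y$ and form a locally finite family in $Y$. Let $\zeta_j\ge0$ be smooth, equal to $1$ near $2B_j$ and supported in $3B_j$. Choose $0<\delta_j\le1/(j+1)$ such that
$$\delta_jI\preceq\nabla^2\psi\preceq\delta_j^{-1}I\quad\text{on }2B_j .$$
Set
$$r_j=\min\{\delta_j^3,\ \text{radius of }B_j\},\qquad\sigma_j=\delta_jr_j .$$
Let $W_j$ be a finite $\delta_j$-dense subset of the ball $\{|w|\le2\}$, with $0\notin W_j$.

A *wall* is a triple $(j,w,R)$, with $w\in W_j$ and $R\in\sigma_j\mathbb Z$, such that the hyperplane $\langle w,\cdot\rangle=R$ meets $2B_j$. There are finitely many walls for each $j$. Enumerate all of them as $(j_k,w_k,R_k)$, $k\ge1$, and set $\ell_k=\langle w_k,\cdot\rangle-R_k$.

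*Step 2: the size of the perturbation.* Choose a continuous $\eta_1:Y\to(0,+\infty)$ such that
$$\eta_1(y)\le\tfrac12d(\nabla\psi(y)), \tag{3.3}$$
and such that $|x-\nabla\psi(y)|\le\eta_1(y)$ implies
$$\eta_1(y)+|\nabla h(x)-y|+D_h(x,\nabla\psi(y))\le\eta(x), \tag{3.4}$$
$$\eta_1(y)+|\nabla h(x)-y|\le\sigma_j\quad\text{for every }j\text{ with }y\in2B_j. \tag{3.5}$$
On a compact subset of $Y$, every sufficiently small constant meets these requirements. A partition of unity then gives $\eta_1$.

*Step 3: the ridges.* We define ridges $u_k$ by induction. Given $u_1,\dots,u_{k-1}$, put
$$\psi_{k-1}=\psi+u_1+\dots+u_{k-1},\qquad L_k=1+\max_{2B_{j_k}}\|\nabla^2\psi_{k-1}\|,\qquad M_k=L_k^2\,\delta_{j_k}^{-4}.$$
Let $u_k=M_k\tau_k^2\,\zeta_{j_k}\chi(\ell_k/\tau_k)$. By Lemma 3.1, we can take $\tau_k\in(0,\sigma_{j_k}]$ so small that, on all of $Y$,
$$\nabla^2u_k\succeq M_k\zeta_{j_k}\chi''(\ell_k/\tau_k)\,w_kw_k^T-2^{-k-1}\nabla^2\psi, \tag{3.6}$$
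$$|u_k|+|\nabla u_k|\le2^{-k}\eta_1, \tag{3.7}$$
$$|\nabla u_k|\le2^{-k}\delta_{j_l}^2M_l\tau_l\quad\text{for all }l<k. \tag{3.8}$$

The sum $\tilde\psi=\psi+\sum_ku_k$ is locally finite, hence $C^3$. Write $H=\nabla^2\tilde\psi$. From (3.6) we obtain
$$H\succeq\tfrac12\nabla^2\psi\quad\text{on }Y, \tag{3.9}$$
$$H\succeq\tfrac12\delta_{j_k}I+M_kw_kw_k^T\quad\text{on }2B_{j_k}\cap\{0\le\ell_k\le\tau_k\}. \tag{3.10}$$

*Step 4: return to the primal space.* Let $T=\nabla\tilde\psi\circ\nabla h$. By (3.9) and the convexity of $Y$, $T$ is an injective local diffeomorphism. By (3.3) and (3.7), $|T(x)-x|\le d(x)/2$. So $T$ maps $C$ into $C$, with
$$d(T(x))\le\tfrac32d(x),\qquad|x|\le|T(x)|+\tfrac12 .$$
Hence $T:C\to C$ is proper. Its image is open and closed in $C$, and therefore equals $C$. Thus $\nabla\tilde\psi$ is a diffeomorphism from $Y$ onto $C$.

For $x=\nabla\tilde\psi(y)$, define $\tilde h(x)=\langle x,y\rangle-\tilde\psi(y)$. Then $\tilde h$ is $C^3$, with $\nabla\tilde h(x)=y$ and $\nabla^2\tilde h(x)=H(y)^{-1}$. Moreover
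$$h(x)-\tilde h(x)=D_h(x,\nabla\psi(y))+\sum_ku_k(y).$$
Now (3.4) and (3.7) give (3.1). In particular $|\nabla\tilde h|\ge|\nabla h|-1$, so $\tilde h$ is a kernel.

### 3.2 Proof of Theorem 3.1

Let $A$, $\theta$ and $x(\cdot)$ be as in the statement. Put $\gamma=\cos\theta>0$. Choose $t_0$ and $\mu>0$ such that $|\nabla f(x(t))|\ge\mu$ for $t\ge t_0$. On a closed ball containing the trajectory, let $P$ be both a bound for $|\nabla f|$ and a Lipschitz constant of $\nabla f$.

Set $y(t)=\nabla\tilde h(x(t))$, so that $x=\nabla\tilde\psi(y)$ and $\dot x=H(y)\dot y$. Then (2.1) becomes
$$-\frac d{dt}f(x)\ge\gamma\,\langle H(y)\nabla f(x),\nabla f(x)\rangle^{1/2}\,\langle H(y)\dot y,\dot y\rangle^{1/2}. \tag{3.11}$$
By Lemma 2.2 (i), $x(\cdot)$ has no cluster point in $C$. Hence $y(t)$ eventually leaves every compact subset of $Y$.

*Sampling the trajectory.* Given $t_i$, choose $j=j(i)$ with $y(t_i)\in B_j$. Let $t_{i+1}$ be the first later time at which $|y(t)-y(t_i)|=r_j$. This time is finite, and $y(t)\in2B_j$ on $J_i=[t_i,t_{i+1}]$.

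If the sequence $(t_i)$ were bounded, $y(t_i)$ would converge in $Y$. By local finiteness, $r_{j(i)}$ would be bounded below, which is impossible. Thus $t_i\to+\infty$. Consequently $j(i)\to+\infty$ and $\delta_{j(i)}\to0$.

By (3.9) and (3.11), $f$ decreases on $J_i$ by at least $\gamma\mu\delta_jr_j/2$. Since $f$ is bounded below,
$$\sum_i\sigma_{j(i)}<\infty. \tag{3.12}$$
By (3.5) and (3.7), $|x(t)-\nabla\psi(y(t))|\le\sigma_j$ on $J_i$. Hence
$$\operatorname{diam}x(J_i)\le2r_j/\delta_j+2\sigma_j\le4\delta_j^2, \tag{3.13}$$
which proves (3.2).

From now on we fix a large $i$ and write $\delta,r,\sigma$ for $\delta_j,r_j,\sigma_j$. We may assume that
$$16P\delta\le\mu,\qquad P\sqrt{8\delta}\le\gamma\mu. \tag{3.14}$$
Set $p=\nabla f(x(t_{i+1}))$ and $\Delta=y(t_{i+1})-y(t_i)$, so that $|\Delta|=r$.

**Lemma 3.2** *If $w\in W_j$ and $\langle p,w\rangle\ge\delta|p|$, then $\langle w,\Delta\rangle\le2\sigma$.*

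**Proof.** By (3.13) and (3.14), every $z$ in the convex hull of $x(J_i)$ satisfies
$$\langle\nabla f(z),w\rangle\ge\mu\delta-8P\delta^2\ge\mu\delta/2. \tag{3.15}$$
Suppose that $\langle w,\Delta\rangle>2\sigma$. Then there is $R\in\sigma\mathbb Z$ with
$$\langle w,y(t_i)\rangle\le R<R+\sigma\le\langle w,y(t_{i+1})\rangle .$$
The triple $(j,w,R)$ is a wall, say the $k$-th. Since $\tau_k\le\sigma$, there are $s_0<s_1$ in $J_i$ such that
$$\ell_k(y(s_0))=0,\qquad\ell_k(y(s_1))=\tau_k,\qquad0\le\ell_k(y(t))\le\tau_k\ \text{ on }[s_0,s_1].$$
Put $F=f(x(s_0))-f(x(s_1))$ and $\rho=|y(s_1)-y(s_0)|$. We estimate $F$ in two ways.

First integrate (3.11) over $[s_0,s_1]$, using (3.10) and (3.15). With the definition of $M_k$ and (3.14), this gives
$$F\ge\gamma\,\sqrt{M_k}\,\frac{\mu\delta}2\,\sqrt{\frac\delta2}\;\rho=\frac{\gamma\mu}{\sqrt{8\delta}}\,L_k\rho\ge PL_k\rho. \tag{3.16}$$

Next write $x=\nabla\psi_{k-1}(y)+\nabla u_k(y)+\sum_{l>k}\nabla u_l(y)$, and consider the increments of the three terms between $s_0$ and $s_1$.

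- The first has norm at most $L_k\rho$, because $2B_j$ is convex.
- The second equals $M_k\tau_kw$, because $\zeta_j=1$ near $2B_j$ and $\chi'(1)-\chi'(0)=1$.
- The third has norm at most $\delta^2M_k\tau_k$, by (3.8).

By the mean value theorem, $F=-\langle\nabla f(z),x(s_1)-x(s_0)\rangle$ for some $z$ to which (3.15) applies. Therefore
$$F\le PL_k\rho-\Big(\frac{\mu\delta}2-P\delta^2\Big)M_k\tau_k<PL_k\rho .$$
This contradicts (3.16). $\square$

*End of the proof of Theorem 3.1.* Let $-\lambda_ip$, with $\lambda_i\ge0$, be the Euclidean projection of $\Delta$ onto the half-line $-\mathbb R_+p$. Let $e=\Delta+\lambda_ip$. We claim that $|e|\le5\sigma$.

Assume $e\ne0$ and put $\hat e=e/|e|$. The properties of the projection give $\langle\hat e,p\rangle\ge0$ and $\langle\hat e,\Delta\rangle=|e|$. The vector $\hat e+2\delta p/|p|$ has norm at most $2$, so it lies within $\delta$ of some $w\in W_j$. Then $\langle p,w\rangle\ge\delta|p|$ and $|w-\hat e|\le3\delta$. Lemma 3.2 yields
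$$|e|\le\langle w,\Delta\rangle+3\delta r\le5\sigma .$$

Finally, (3.5) gives $|\nabla h(x(t))-y(t)|\le\sigma$ at both ends of $J_i$. Hence, for all large $i$,
$$|\nabla h(x^{i+1})-\nabla h(x^i)+\lambda_i\nabla f(x^{i+1})|\le7\sigma_{j(i)} .$$
Take $\lambda_i=0$ for the finitely many remaining indices. Then (1.2) follows from (3.12). $\square$

**Remark 3.1** (a) The proof uses the operator $A$ only through (3.11) and the absence of cluster points in $C$. It therefore applies to any bounded $C^1$ curve with these two properties along which $\nabla f$ stays away from zero. The errors may depend on time and on the past in any way.

(b) The angle is measured in the metric of $\tilde h$, and $\nabla^2\tilde h$ is not close to $\nabla^2h$ on the walls. The operator $\nabla^2\tilde h^{-1}$ may need the scalar factor of Lemma 2.1 to satisfy (r2) and (v). This factor does not change its orbits. The theorem is an existence result, and we make no claim that $\tilde h$ can be evaluated efficiently.

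## 4 Kernels of small tolerance: Examples and Properties

In this section $n\ge2$.

### 4.1 Power kernels on polyhedra

Let $C=\{x:s_j(x)>0,\ j=1,\dots,N\}$, where the affine functions $s_j$ define pairwise distinct facets. Assume that $\overline C$ has a vertex. Let $m\ge2$ be the largest number of facets through a vertex. Every face contains a vertex, so no point lies on more than $m$ facets.

For $\alpha\ge0$ and $\beta\ge1$, consider the kernel
$$h_\beta(x)=\frac\alpha2|x|^2+\sum_{j=1}^N\varphi_\beta(s_j(x)),\qquad\varphi_\beta''(s)=s^{-\beta}.$$
On the positive orthant, $\beta=1$ gives the regularized Lotka-Volterra system. The value $\beta=2$ gives the logarithmic barrier.

**Theorem 4.1** *We have $\Theta(h_\beta)=0$ for $\beta\ne2$, and $\Theta(h_2)=\arcsin(1/\sqrt m)$.*

**Proof.** *Upper bounds.* As in the analysis of degenerate affine scaling [17], we pass to the homogeneous problem at a vertex. Let $b$ be a vertex lying on the facets $1,\dots,m$. For $\xi\in\mathbb R^n$ write $\xi_j=\langle\nabla s_j,\xi\rangle$, and let $\mathcal K=\{\xi:\xi_j>0,\ j\le m\}$. For $\xi\in\mathcal K$,
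$$t^\beta\nabla^2h_\beta(b+t\xi)\to G_\xi:=\sum_{j\le m}\xi_j^{-\beta}\,\nabla s_j\nabla s_j^T\qquad(t\to0^+). \tag{4.1}$$
The matrix $G_\xi$ is positive definite. For $q\in\overline{\mathcal K}\setminus\{0\}$, the cosine of the $G_\xi$-angle between $\xi$ and $q$ is
$$\kappa(\xi,q)=\frac{\sum_{j\le m}q_j\xi_j^{1-\beta}}{\big(\sum_{j\le m}q_j^2\xi_j^{-\beta}\big)^{1/2}\big(\sum_{j\le m}\xi_j^{2-\beta}\big)^{1/2}} .$$

Suppose $\kappa(\xi,q)<\sin\theta$. Take $\lambda$ slightly larger than $\langle G_\xi\xi,q\rangle/\langle G_\xi q,q\rangle$, and set $c=G_\xi(\xi-\lambda q)$. Then $\langle c,q\rangle<0$, so $c\notin-N_{\overline C}(b)$. The $G_\xi$-angle between $\xi$ and $G_\xi^{-1}c$ is close to $\arcsin\kappa(\xi,q)$, hence less than $\theta$. By (4.1) and Proposition 2.1, $\Theta(h_\beta)\le\theta$.

Now choose $\xi^0$ with $\xi_1^0=0$ and $\xi_j^0>0$ for $2\le j\le m$. This is possible because $s_1$ defines a facet. Fix $q^0\in\mathcal K$, put $\xi=\xi^0+sq^0$, and let $s\to0^+$.

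- If $\beta<2$, then $\kappa(\xi,q^0)=O(s^{1-\beta/2})\to0$.
- If $\beta=2$, then $\kappa(\xi,q^0)\to1/\sqrt m$.
- If $\beta>2$, then $\kappa(\xi,\xi^0)=O(s^{\beta/2-1})\to0$.

This proves the upper bounds.

*Lower bound for $h=h_2$.* Let $A$ be $\theta$-aligned with $h$, where $0<\sin\theta<1/\sqrt m$. Choose $\kappa>1$ such that
$$k_1:=\kappa\sin\theta<k_2:=\frac{\cos\theta}{\kappa\sqrt{m-1}} .$$
Suppose that $f$ is convex and that $f(x(t))\downarrow f_\infty>\inf_{\overline C}f$ along a bounded trajectory. Pick $a\in C$ with $\varepsilon:=f_\infty-f(a)>0$. By convexity,
$$\langle\nabla f(x(t)),x(t)-a\rangle\ge\varepsilon. \tag{4.2}$$
By Lemma 2.2, all cluster points lie in $\operatorname{bd}C$, and $D:=D_h(a,x)\to+\infty$ along the trajectory.

Write $\rho=|a-x|_x$. Let $b$ be a cluster point, let $I=\{j:s_j(b)=0\}$, and let $q=(s_j(a)/s_j(x))_{j\in I}$. As $x\to b$, all entries of $q$ tend to $+\infty$. The formula for $h_2$ gives
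$$\rho=\|q\|_2+O(1),\qquad D=(1+o(1))\|q\|_1,$$
$$\langle x-b,a-x\rangle_x=\|q\|_1+O(1),\qquad|x-b|_x^2\to\#I\le m .$$
Since $\|q\|_2\le\|q\|_1$, all $x\in C$ in some neighborhood of $b$ satisfy
$$\rho\le\kappa D,\qquad\Big|x-b-\frac{a-x}\rho\Big|_x\le\kappa\sqrt{m-1}. \tag{4.3}$$
For large $t$, the point $x(t)$ lies in such a neighborhood of some cluster point $b$.

Put $g=f(x)-f_\infty$, $p=|\nabla f(x)|_x^*$ and $\Lambda(t)=\int_0^t|\dot x|_x$. Since $f(b)=f_\infty$, convexity together with (4.2) and (4.3) gives
$$g\le\Big\langle\nabla f(x),x-b-\frac{a-x}\rho\Big\rangle\le\kappa\sqrt{m-1}\;p .$$
By (2.1), $\dot g\le-\cos\theta\,p\,\dot\Lambda\le-k_2\,g\,\dot\Lambda$. Hence $g\le c_1e^{-k_2\Lambda}$ for large $t$, where $c_1,c_2,\dots$ denote positive constants.

By (4.2), the vector $x-a$ makes an acute angle with the Riemannian gradient. Its angle with $-\dot x$ is therefore at most $\pi/2+\theta$, and
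$$\dot D=\langle x-a,\dot x\rangle_x\le\sin\theta\,\rho\,\dot\Lambda\le k_1D\,\dot\Lambda .$$
Thus $D\le c_2e^{k_1\Lambda}$, and in particular $\Lambda\to+\infty$. By (4.2) again, $p\ge\varepsilon/\rho\ge c_3e^{-k_1\Lambda}$. Integrating $-\dot g\ge\cos\theta\,p\,\dot\Lambda$ over $[t,+\infty)$ gives $g\ge c_4e^{-k_1\Lambda}$. This contradicts the upper bound on $g$, because $k_1<k_2$. $\square$

**Example 4.1** The kernels (a) and (b) of [3, Example 4.1] are multiples of $h_\beta$ on the positive orthant, with $1<\beta<2$ and $\beta=1$ respectively. The kernels (c) and (d) there are defined on cubes. They satisfy (4.1) with $\beta=3/2$, up to a constant factor, and the upper bound uses nothing else. All four families therefore have tolerance zero.

### 4.2 Density of kernels with zero tolerance

**Proposition 4.1** *Let $C\ne\mathbb R^n$ be any nonempty open convex set. For every kernel $h$ and every continuous $\eta:C\to(0,1]$, there is a kernel $\hat h$ with $|\hat h-h|+|\nabla\hat h-\nabla h|\le\eta$ and $\Theta(\hat h)=0$.*

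**Proof.** Take $b\in\operatorname{bd}C$ and linearly independent vectors $\xi,q$ with $b+\xi,\ b+q\in C$. Choose $c$ with $\langle c,\xi\rangle=1$ and $\langle c,q\rangle=-1$. Then $c\notin-N_{\overline C}(b)$.

Let $\Gamma_k=\{b+t\xi:2^{-k}\le t\le2^{1-k}\}$ for $k\ge1$. Let $\zeta_k\ge0$ be smooth and equal to $1$ on $\Gamma_k$, with compact supports forming a locally finite family in $C$. Let $w_2,\dots,w_n$ be an orthonormal basis of $\xi^\perp$. Put $Q=\sum_iw_iw_i^T$ and $G=\nabla^2h$.

As $M\to+\infty$, $\langle(G+MQ)^{-1}c,c\rangle$ decreases to $1/\langle G\xi,\xi\rangle$. By Dini's theorem, there is $M_k$ with
$$\langle G\xi,\xi\rangle\,\langle(G+M_kQ)^{-1}c,c\rangle\le1+1/k\quad\text{on }\Gamma_k .$$
Let $v_k$ be the sum of the $n-1$ ridges built from $\zeta_k$, $M_k$ and the affine functions $\langle w_i,x-b\rangle$. By Lemma 3.1, for small $\tau$ we have $|v_k|+|\nabla v_k|\le2^{-k}\eta$ and $\nabla^2v_k=Q_k+E_k$, where
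$$Q_k\succeq0,\qquad Q_k\xi=0,\qquad Q_k=M_kQ\ \text{on }\Gamma_k,\qquad\pm E_k\preceq2^{-k-1}G .$$
Then $\hat h=h+\sum_kv_k$ is a kernel satisfying the required estimate.

Each $E_l$ vanishes near $b$. So on $\Gamma_k$, as $k\to+\infty$,
$$\nabla^2\hat h\succeq(1-o(1))(G+M_kQ),\qquad\langle\nabla^2\hat h\,\xi,\xi\rangle\le(1+o(1))\langle G\xi,\xi\rangle .$$
In the metric of $\hat h$, the cosine $\langle c,\xi\rangle/(|\xi|_x|c|_x^*)$ therefore tends to $1$ as $x=b+t\xi\to b$. Proposition 2.1 applies for every $\theta\in(0,\pi/2)$. $\square$

## 5 Asymptotic analysis for error-correcting kernels

We use the notion of Bregman function of [3, Definition 4.1]. A kernel $h$ is a *Bregman function* if:

- it extends to a continuous strictly convex function on $\overline C$;
- for each $a\in\overline C$, the function $D_h(a,\cdot)$ has bounded sublevel sets;
- $D_h(a,x^i)\to0$ whenever $x^i\in C$ and $x^i\to a\in\overline C$.

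For such a function, a bounded sequence in $C$ with $D_h(a,x^i)\to0$ converges to $a$, see Kiwiel [10, Lemma 2.16] or [3, Lemma 4.1]. The kernels of Example 4.1 are Bregman functions.

**Theorem 5.1** *Let $h$ be a kernel on $C$ and let $\tilde h$ be given by Theorem 3.1. Let $A$ be an elliptic barrier operator that is $\theta$-aligned with $\tilde h$ for some $\theta<\pi/2$. Let $x(\cdot)$ be a bounded trajectory of $(A\text{-}DM)$.*

*(i) If $f$ is convex, then $f(x(t))\to\inf_{\overline C}f$. Thus $\Theta(\tilde h)=\pi/2$.*

*(ii) If $f$ is convex, $h$ is a Bregman function and $\nabla f$ does not vanish on $S$, then $x(t)$ converges to a point of $S$.*

*(iii) Whether or not $f$ is convex, if $x(t)$ converges to $x^*$, then $-\nabla f(x^*)\in N_{\overline C}(x^*)$.*

**Proof.** We use the standard argument for inexact Bregman proximal sequences [8]. Assume that Theorem 3.1 applies to the trajectory. Let $a$ satisfy
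$$\langle\nabla f(x(t)),x(t)-a\rangle\ge0\quad\text{for all large }t. \tag{5.1}$$
Here $a\in C$, or $a\in\overline C$ when $h$ is a Bregman function. The three point identity of Chen-Teboulle [4] reads
$$D_h(a,x^{i+1})=D_h(a,x^i)-D_h(x^{i+1},x^i)+\langle\nabla h(x^{i+1})-\nabla h(x^i),x^{i+1}-a\rangle .$$
By (1.2) and (5.1), for large $i$,
$$D_h(a,x^{i+1})\le D_h(a,x^i)+|e^i|\,|x^{i+1}-a| .$$
The last term is summable. Hence
$$D_h(a,x^i)\ \text{has a finite limit}. \tag{5.2}$$

Suppose that (i) or (iii) fails. Then there are $a\in C$ and $\varepsilon>0$ such that $\langle\nabla f(x(t)),x(t)-a\rangle\ge\varepsilon$ for large $t$. For (i), take $a$ with $f(a)<\lim f(x(t))$. For (iii), take $a$ with $\langle\nabla f(x^*),x^*-a\rangle>0$.

Since the trajectory is bounded, $\nabla f(x(t))$ stays away from zero. So Theorem 3.1 applies and (5.2) holds. But Lemma 2.2 shows that all cluster points lie in $\operatorname{bd}C$ and that $D_h(a,x^i)\to+\infty$. This contradiction proves (i) and (iii).

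For (ii), all cluster points lie in $S$ by (i). Hence $\liminf|\nabla f(x(t))|>0$, and Theorem 3.1 applies. Let $a\in S$ be a cluster point of $(x^i)$. It satisfies (5.1) by convexity. Along a subsequence $D_h(a,x^i)\to0$, so the limit in (5.2) is zero. Therefore $x^i\to a$, and (3.2) gives $x(t)\to a$. $\square$

**Remark 5.1** (a) Assertion (ii) extends the convergence statement of [3, Theorem 5.1] for Hessian operators to the whole class of operators aligned with $\tilde h$. Its hypothesis on $\nabla f$ means that no solution of $(\mathcal P)$ is an unconstrained minimizer. This holds for every nonconstant linear objective. When it fails, we prove only (i), which gives convergence of the trajectory if $S$ is a singleton.

(b) Some assumption on $h$ is to be expected in (ii). Bolte-Pauwels [2] give a Legendre kernel whose exact flow fails to converge for a linear objective. When $\overline C$ is compact, Bregman kernels exist only on polytopes, see Pauwels [13]. Theorem 3.1 and assertions (i) and (iii) hold on every open convex set.

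(c) A positive tolerance does not by itself prevent oscillations. Take $h_2$ on $(0,1)^2$ and $f(x)=x_2$. For small $\varepsilon>0$, the curve $(\frac12+\varepsilon\sin t,\ e^{-t})$, $t\ge1$, deviates from the Riemannian descent direction by an angle $O(\varepsilon)$ and has no limit.

(d) We claim no rate in the variable $t$, since Definition 2.2 allows an arbitrary slowing down near $\operatorname{bd}C$.

## References

[1] ALVAREZ, F., BOLTE, J., BRAHIC, O., *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim., 43 (2004), pp. 477-501.

[2] BOLTE, J., PAUWELS, E., *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553-603.

[3] BOLTE, J., TEBOULLE, M., *Barrier operators and associated gradient-like dynamical systems for constrained minimization problems*, SIAM J. Control Optim., 42 (2003), pp. 1266-1292.

[4] CHEN, G., TEBOULLE, M., *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538-543.

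[5] CHEN, H., FAN, J., SO, A.M.-C., *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

[6] DE KLERK, E., GLINEUR, F., TAYLOR, A.B., *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, SIAM J. Optim., 30 (2020), pp. 2053-2082.

[7] DE MARCHI, A., MALITSKY, Y., TAYLOR, A.B., *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834, 2026.

[8] ECKSTEIN, J., *Approximate iterations in Bregman-function-based proximal algorithms*, Math. Program., 83 (1998), pp. 113-123.

[9] GROMOV, M., "Partial Differential Relations", Springer, 1986.

[10] KIWIEL, K.C., *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 22 (1997), pp. 326-349.

[11] MASCARENHAS, W.F., *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7 (1997), pp. 34-46.

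[12] MURAMATSU, M., *Affine scaling algorithm fails for semidefinite programming*, Math. Program., 83 (1998), pp. 393-406.

[13] PAUWELS, E., *On the nature of Bregman functions*, Oper. Res. Lett., 57 (2024).

[14] QIAN, X., LIAO, L.-Z., SUN, J., *A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming*, Math. Program., 179 (2020), pp. 1-19.

[15] ROCKAFELLAR, R.T., "Convex Analysis", Princeton University Press, 1970.

[16] SOLODOV, M.V., SVAITER, B.F., *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Math. Oper. Res., 25 (2000), pp. 214-230.

[17] TSUCHIYA, T., *Global convergence of the affine scaling methods for degenerate linear programming problems*, Math. Program., 52 (1991), pp. 377-404.

[18] WOLFE, P., *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407-411.
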